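\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Pt}{\tilde{\mathcal{P}}_{\min}}
\newenvironment{condition}[1]
{\medskip\begin{mdframed}\textbf{#1.}\itshape}
{\end{mdframed}\medskip}

\title{Inheritance of Convexity and $k$-Monotonicity for the $\Pt$-Restricted Game:\\
Structure and Linear-Time Recognition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the restricted game defined on a weighted graph by the correspondence $\Pt$, which splits every connected component of a coalition by removing its lightest edges. \cite{Skoda2020b} characterized the graphs for which this game inherits convexity by eight conditions on stars, paths, cycles, pans and pairs of cycles, and left open the complexity of recognizing them. We describe these graphs explicitly, block by block. The description gives a recognition algorithm that runs in linear time, with unit-cost comparisons of weights, and returns a violated convexity inequality when it rejects. We also strengthen the inheritance statement. On the same graphs, $k$-monotonicity is inherited for every $k\geq 2$, and the restricted game is convex whenever the underlying game is superadditive and convex on connected coalitions. The first of these facts is proved for every partition correspondence with inheritance of convexity.
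\end{abstract}

\section{Introduction}

Let $N$ be a set of $n$ players. A game $(N,v)$ is given by a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. A correspondence $\cP$ specifies a partition $\cP(A)$ of each coalition $A\subseteq N$, and turns $(N,v)$ into the $\cP$-restricted game
\begin{equation}
\overline{v}(A)=\sum_{F\in\cP(A)}v(F),\qquad A\subseteq N.
\end{equation}
There is \emph{inheritance} of a property for $\cP$ if $\overline v$ has the property whenever $v$ has it. In the model of \cite{Myerson1977}, the players are the vertices of a graph and $\cP(A)$ consists of the connected components of $A$. Convexity is then inherited exactly when the graph is cycle-complete \citep{NouwelandBorm1991}. A recent account of inheritance in this model is given by \cite{DietzenbacherVermeulen2025}.

For a weighted graph $G=(N,E,w)$, \cite{GrabischSkoda2012} proposed the correspondence $\cP_{\min}$. It removes the edges of least weight from the subgraph $G_A$ induced by $A$ and takes the components of what remains. They also introduced $\cF$-convexity, which asks for the convexity inequality only on connected coalitions with a connected intersection. \cite{Skoda2019} characterized its inheritance, for superadditive games, by the Star, Path, Cycle, Pan and Adjacent Cycles conditions. These five conditions can be tested in $O(n^6)$ time \citep{Skoda2020a}. Inheritance of ordinary convexity for $\cP_{\min}$ was characterized by \cite{Skoda2021}. It is decidable in polynomial time, and it allows at most three distinct weights in a connected graph.

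The correspondence $\Pt$ of \cite{Skoda2020b} applies $\cP_{\min}$ to each component of $G_A$ separately. We write $(N,\hat v)$ for the $\Pt$-restricted game. The main theorem of \citet[Theorem~12]{Skoda2020b} states that convexity is inherited for $\Pt$ if and only if $G$ satisfies the five conditions above and three further ones, the Reinforced Cycle, Reinforced Pan and Reinforced Adjacent Cycles conditions. The number of weights is now unbounded. Several of the eight conditions range over exponentially many subgraphs, and the complexity of deciding inheritance is posed there as an open problem. We know of no later work on it.

In this paper we strengthen that theorem in three ways.
\begin{enumerate}[1)]
\item We determine the graphs explicitly (Theorem~\ref{thMain}). In each connected component, the edges of minimum weight form a connected subgraph. A block containing such an edge has constant weight or is of one of three types. Any other block is dominated by its vertex nearest to these edges, and has constant weight or is complete with two weights.
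\item We show that these graphs have stronger inheritance properties (also Theorem~\ref{thMain}). For each $k\geq2$, they are exactly the graphs with inheritance of $k$-monotonicity, convexity being the case $k=2$. Moreover, on these graphs $\hat v$ is convex as soon as $v$ is superadditive and $\cF$-convex.
\item We solve the complexity problem. Inheritance can be decided with $O(n+|E|)$ elementary operations and comparisons of weights. In the negative case, the algorithm finds within the same bound a unanimity game and two coalitions on which the restricted game violates convexity (Theorem~\ref{thLinear}).
\end{enumerate}
Two results hold beyond graphs. For an arbitrary correspondence, inheritance of convexity implies inheritance of $k$-monotonicity for all $k\geq2$ (Theorem~\ref{thAllOrders}). For a correspondence known to preserve superadditivity, inheritance of convexity can be decided from $\binom n2+n+1$ values of the correspondence, which is optimal for deterministic algorithms up to the term $n+1$ (Theorem~\ref{thOracle}).

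Our proofs do not rely on the earlier characterizations, but they use several ideas from the same papers. The intersection criterion for unanimity games comes from \cite{GrabischSkoda2012}. The role of cyclic sequences of intersecting parts was identified by \cite{Skoda2017}. That unanimity games suffice to test inheritance for $\Pt$ is part of the result of \cite{Skoda2020b}, and our necessity arguments adapt the counterexamples of \cite{Skoda2019,Skoda2020b} from cycles to blocks. For sufficiency we follow a different route. We show that all the partitions $\Pt(A)$ are represented by disjoint subtrees of a single forest.

Section~\ref{secPrelim} collects definitions and two lemmas. Section~\ref{secOrders} treats $k$-monotonicity for arbitrary correspondences. Section~\ref{secMain} contains the characterization and Section~\ref{secComplexity} the algorithms. Section~\ref{secConclusion} concludes.

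\section{Preliminary definitions and results}
\label{secPrelim}

For a game $(N,v)$ and $A,B\subseteq N$, put
\[
\Delta v(A,B)=v(A\cup B)+v(A\cap B)-v(A)-v(B).
\]
The game is \emph{convex} if $\Delta v(A,B)\geq0$ for all $A,B$, and \emph{superadditive} if this holds for disjoint $A,B$. Given a graph on $N$, let $\cF$ be the family of nonempty coalitions inducing a connected subgraph. The game is \emph{$\cF$-convex} if $\Delta v(A,B)\geq0$ whenever $A,B,A\cap B\in\cF$.

For $S\neq\emptyset$, the \emph{unanimity game} $u_S$ takes the value $1$ on the supersets of $S$ and $0$ elsewhere. Every game has a unique expansion $v=\sum_{S\neq\emptyset}\alpha_Su_S$. For $\emptyset\neq I\subseteq T\subseteq N$, let $[I,T]=\{S: I\subseteq S\subseteq T\}$ and
\begin{equation}
\label{eqD}
D_v(I,T)=\sum_{J\subseteq I}(-1)^{|J|}v(T\setminus J)=\sum_{S\in[I,T]}\alpha_S.
\end{equation}
For $k\geq2$, the game is \emph{$k$-monotone} if $D_v(I,T)\geq0$ whenever $I\subseteq T$ and $2\leq|I|\leq k$. This is equivalent to the classical definition by inclusion--exclusion inequalities \citep{ChateauneufJaffray1989}. The $2$-monotone games are the convex games, and unanimity games are $k$-monotone for every $k$.

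The members of a partition are called \emph{parts}, the word block being reserved for graphs. We write $A-i$ for $A\setminus\{i\}$. Given a correspondence $\cP$, a coalition $A$ \emph{binds} two distinct players $x,y$ if they lie in the same part of $\cP(A)$. Thus $\overline{u_{\{x,y\}}}$ is the indicator function of the coalitions binding $x,y$. We call $\cP$ \emph{monotone} if a pair bound by a coalition is bound by all its supersets. This is equivalent to inheritance of superadditivity \citep{GrabischSkoda2012}. We say that $\cP$ has the \emph{intersection property} if a pair bound by $A$ and by $B$ is always bound by $A\cap B$.

The first lemma is the criterion of \cite{GrabischSkoda2012}, stated for pairs.

\begin{lemma}
\label{lemPairs}
The games $\overline{u_{\{x,y\}}}$, $x\neq y$, are all convex if and only if $\cP$ is monotone and has the intersection property. In that case the parts of $\cP(A\cap B)$ are the nonempty sets $X\cap Y$ with $X\in\cP(A)$ and $Y\in\cP(B)$.
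\end{lemma}

\begin{proof}
A convex game with values in $\{0,1\}$ is superadditive and nonnegative, hence nondecreasing. If it equals $1$ on $A$ and on $B$, convexity forces the value $1$ on $A\cap B$. Conversely, the two properties make $\overline{u_{\{x,y\}}}$ either zero or a unanimity game. They also say that $A\cap B$ binds a pair exactly when both $A$ and $B$ do, which is the last assertion.
\end{proof}

Let $\Gamma(A,B)$ be the bipartite graph with one node for each part of $\cP(A)$ and one for each part of $\cP(B)$, two nodes on opposite sides being adjacent when the parts meet. The next lemma is a version of the cyclic intersecting sequence argument of \cite{Skoda2017}.

\begin{lemma}
\label{lemForest}
Let $\cP$ be monotone with the intersection property, and suppose that $\Gamma(A,B)$ is a forest. Then $\Delta\overline v(A,B)\geq0$ for every convex game $v$. If the parts of all the partitions given by $\cP$ belong to $\cF$, it is enough that $v$ be superadditive and $\cF$-convex.
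\end{lemma}

\begin{proof}
Order the nodes $F_1,\dots,F_s$ of a tree of $\Gamma(A,B)$ so that each $F_t$ with $t\geq2$ has exactly one earlier neighbor $F'_t$. Put $U_t=F_1\cup\dots\cup F_t$. Then $U_{t-1}\cap F_t=F'_t\cap F_t$, and this set is a part of $\cP(A\cap B)$ by Lemma~\ref{lemPairs}. Adding the inequalities $\Delta v(U_{t-1},F_t)\geq0$ gives
\begin{equation}
\label{eqTree}
\sum_{t=1}^s v(F_t)\leq v(U_s)+\sum_{t=2}^s v(F'_t\cap F_t).
\end{equation}
If all parts are connected, so are the sets $U_t$, and only $\cF$-convexity has been used.

Now sum \eqref{eqTree} over the trees. The left sides add up to $\overline v(A)+\overline v(B)$, and the last sums add up to $\overline v(A\cap B)$. The sets $U_s$ of the different trees partition $A\cup B$, and by monotonicity each lies in one part of $\cP(A\cup B)$. By superadditivity their total worth is at most $\overline v(A\cup B)$.
\end{proof}

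We turn to graphs, which are finite and simple. An edge $\{x,y\}$ is also written $xy$, and \emph{lighter} always means of strictly smaller weight. An edge $e$ is \emph{active} in a coalition $A$ if $e\subseteq A$ and the component of $G_A$ containing $e$ has an edge lighter than $e$. The parts of $\Pt(A)$ are the components of the graph on $A$ formed by the active edges. They are therefore connected, and $\Pt$ is monotone.

A \emph{block} is a bridge or a maximal $2$-connected subgraph. It is \emph{constant} if all its edges have the same weight. We use the same letter for a subgraph and for its vertex set. A graph is \emph{cycle-complete} if the vertices of every cycle are pairwise adjacent, or equivalently if all its blocks are complete. In a $2$-connected graph, any two vertices are joined by two internally disjoint paths, and any two edges lie on a common cycle.

For a block $K$ of a connected graph $G$ and $x\in K$, the \emph{branch} $K^x$ is the component containing $x$ after the edges of $K$ are deleted. The branches of $K$ are pairwise disjoint, and every edge not in $K$ lies in one of them.

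\section{Inheritance of $k$-monotonicity}
\label{secOrders}

In this section $\cP$ is an arbitrary correspondence. The proof below combines Farkas' lemma with a standard way of splitting a family of sets into intervals, used for instance by \cite{GrabischMiranda2008}.

\begin{theorem}
\label{thAllOrders}
If there is inheritance of convexity for $\cP$, then there is inheritance of $k$-monotonicity for every $k\geq2$.
\end{theorem}

\begin{proof}
Let $\cS(A)$ be the family of nonempty sets contained in a part of $\cP(A)$. For $v=\sum\alpha_Su_S$ we have $\overline v(A)=\sum_{S\in\cS(A)}\alpha_S$. Lemma~\ref{lemPairs} gives $\cS(A\cap B)=\cS(A)\cap\cS(B)$. By inclusion--exclusion,
\begin{equation}
\label{eqU}
D_{\overline v}(I,T)=\sum_{S\in\cU(I,T)}\alpha_S,
\qquad\text{where}\quad
\cU(I,T)=\cS(T)\setminus\bigcup_{i\in I}\cS(N-i).
\end{equation}
We claim that for $|I|\geq2$ the indicator function of $\cU(I,T)$ is a nonnegative combination of indicator functions of intervals $[C,R]$ with $2\leq|C|\leq|I|$. By \eqref{eqD} and \eqref{eqU}, the claim implies the theorem.

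Let $|I|=2$. The linear form $v\mapsto D_{\overline v}(I,T)$ is nonnegative on the cone of convex games, which is defined by the inequalities $D_v(C,R)\geq0$ with $|C|=2$. By Farkas' lemma, it is a nonnegative combination of these forms $D_v(C,R)$. Comparing the coefficients of each $\alpha_S$ proves the claim in this case.

Suppose that the claim holds for $I$, and let $i\in T\setminus I$. We have
\[
\cU(I\cup\{i\},T)=\cU(I,T)\setminus\cS(N-i).
\]
It is therefore enough to partition $[C,R]\setminus\cS(N-i)$ into intervals whose least members have $|C|$ or $|C|+1$ elements. If $C\notin\cS(N-i)$, this family is $[C,R]$ itself. Otherwise $C$ lies in a unique part $X$ of $\cP(N-i)$, and the family consists of the members of $[C,R]$ that meet $R\setminus X=\{r_1,\dots,r_s\}$. Sorting them by the first $r_t$ they contain, we obtain the disjoint intervals
\[
[\,C\cup\{r_t\},\ R\setminus\{r_1,\dots,r_{t-1}\}\,],\qquad 1\leq t\leq s.\qedhere
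\]
\end{proof}

\section{Inheritance of convexity for the $\Pt$-restricted game}
\label{secMain}

We now take $\cP=\Pt$. This correspondence acts on each component of $G$ separately. Except in Theorem~\ref{thMain}, we therefore assume that $G$ is connected and has an edge. Let $\sigma$ be its least weight, and call the edges of weight $\sigma$ \emph{minimum edges}. For a vertex $x$, let $h(x)$ be the largest weight of an edge at $x$.

We shall use four conditions. The first is an equivalent form of the Star Condition of the earlier papers. The second is essentially the consequence of the Path Condition noted by \citet[Lemma~12 of the arXiv version]{Skoda2021}.

\begin{condition}{Star Condition}
At every vertex $x$, at most one edge is lighter than $h(x)$.
\end{condition}

\begin{condition}{Connectivity Condition}
The minimum edges, with their ends, form a connected graph.
\end{condition}

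A \emph{peak} of a path is an edge that has a lighter edge somewhere before it and a lighter edge somewhere after it on the path. The Path Condition of the earlier papers says that no path has a peak. The following proposition is known, but our algorithm needs its proof.

\begin{proposition}
\label{propStar}
If $\Pt$ has the intersection property, then no path has a peak, and the Star and Connectivity conditions hold.
\end{proposition}

\begin{proof}
The coalition $\{x,y\}$ never binds $x,y$. If $xy$ is a peak, the subpath ending with $xy$ and the subpath starting with $xy$ both bind $x,y$, and they meet in $\{x,y\}$. If two edges $xu,xu'$ are lighter than $xy$, the same is true of $\{x,y,u\}$ and $\{x,y,u'\}$.

If the minimum edges form several components, take a shortest path from one of them to the union of the others. It contains no minimum edge. Adding a minimum edge at each end gives a path with a peak.
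\end{proof}

In a block with largest weight $M$, we call an edge \emph{light} if its weight is less than $M$. The next lemma is a counterpart for blocks of the Cycle Condition of \cite{Skoda2019}.

\begin{lemma}
\label{lemPatterns}
If $\Pt$ has the intersection property, then every non-constant block $K$ has one of the following patterns.
\begin{enumerate}[(I)]
\item The light edges are the edges of $K$ at some vertex $a$, and they have equal weights.
\item There is exactly one light edge $ab$.
\item The light edges are the edges of $K$ at some vertex $a$. One of them, $ab$, is lighter than the others, which have equal weights.
\end{enumerate}
\end{lemma}

\begin{proof}
The block is $2$-connected. Suppose that a cycle $C$ consists of light edges, and let $e$ be an edge of $K$ of weight $M$. A cycle through $e$ and an edge of $C$ contains a path $Q$ through $e$ whose ends are distinct vertices of $C$. Each end has two light edges, so by the Star Condition it has no edge of weight $M$. The first and last edges of $Q$ are thus light, and $e$ is a peak. Hence every cycle of $K$ has an edge of weight $M$.

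Suppose that two light edges $f,g$ are disjoint, and take a cycle through both. One of its two arcs between $f$ and $g$ has an edge of weight $M$. This arc, together with $f$ and $g$, is a path with a peak.

So the light edges meet pairwise and contain no triangle. It follows that they have a common vertex $a$. If there are at least two of them, the Star Condition at $a$ gives (I) or (III).
\end{proof}

A block is \emph{central} if it contains a minimum edge, and \emph{peripheral} otherwise. Under the Connectivity Condition, the minimum edges all lie in one branch $K^r$ of a peripheral block $K$. We call $r$ the \emph{root} of $K$. The following observation will be used twice.
\begin{enumerate}
\item[(R)] If a branch $K^x$ of any block $K$ has no minimum edge, then each block inside $K^x$ is peripheral, and its root is its vertex nearest to $x$.
\end{enumerate}
Indeed, every path from such a block to a minimum edge passes through $x$.

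\begin{condition}{Peripheral Block Condition}
In every peripheral block $K$, the root $r$ is joined to all other vertices by edges of weight $h(r)$. Moreover, either $K$ is constant, or $K$ is complete and the edges of $K-r$ have a common weight greater than $h(r)$.
\end{condition}

\begin{proposition}
\label{propPeripheral}
If $\Pt$ has the intersection property, then the Peripheral Block Condition holds.
\end{proposition}

\begin{proof}
Let $P$ be a path in $K^r$ that starts at $r$ and ends with a minimum edge, and let $f$ be its first edge. For an edge $rx$ of $K$, the path formed by $xr$ and $P$ has no peak, so $w(f)\leq w(rx)$. The Star Condition then gives $w(rx)=h(r)$. Any edge $g$ of $K-r$ is the last edge of a path in $K$ starting at $r$. The union of this path with $P$ has no peak, so $w(g)\geq h(r)$.

Suppose that $x\in K-r$ is not adjacent to $r$, and let $Q_1,Q_2$ be internally disjoint paths from $r$ to $x$ in $K$. As $K$ has no minimum edge, the coalitions $P\cup Q_1$ and $P\cup Q_2$ both bind $r,x$. But $x$ is isolated in their intersection $P\cup\{x\}$, a contradiction.

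Finally, let $K$ be non-constant. Then $r$ has at least two edges in $K$, all of the least weight in $K$, so $K$ has pattern (I) with $a=r$. Suppose that $x,y\in K-r$ are distinct and not adjacent. The coalition $K$ binds them, because $K-r$ is connected and its edges are active in $K$. The coalition $P\cup\{x,y\}$ binds them through $r$. The intersection $\{r,x,y\}$ induces just two edges of equal weight and binds no pair, a contradiction.
\end{proof}

To describe the central blocks, we define a \emph{link from $x$ to $y$} to be one of four graphs: the single vertex $x=y$, the edge $xy$, a path $x,z,y$, or a triangle on $x,z,y$. We write $K-ab$ for the graph obtained from $K$ by deleting the edge $ab$ and keeping its ends. The three types below are illustrated in Figure~\ref{figTypes}.

\begin{condition}{Central Block Condition}
Every non-constant central block $K$, with largest weight $M$, is of one of the following types.
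\begin{description}
\item[Type I.] The edges of $K$ at a vertex $a$ have weight $\sigma$, the others have weight $M$, and $K-a$ is cycle-complete. We put $W=\{a\}$.
\item[Type II.] One edge $ab$ has weight $\sigma$ and the others have weight $M$. The graph $K-ab$ is the union of a link $L$ from $x$ to $y$ and two graphs $X,Y$ with $X\cap L=\{x\}$, $Y\cap L=\{y\}$ and $X\cap Y\subseteq L$. The vertex $a$ lies in $X-x$ and is adjacent to all other vertices of $X$. The vertex $b$ lies in $Y-y$ and is adjacent to all other vertices of $Y$. We put $W=\{a,b\}$.
\item[Type III.] One edge $ab$ has weight $\sigma$. The graph $K-ab$ is the union of a link $L$ from $x$ to $b\neq x$ and a complete graph $X$, with $X\cap L=\{x\}$ and $a\in X-x$. The edges of $X$ at $a$ have a common weight $\mu$ with $\sigma<\mu<M$, and the remaining edges have weight $M$. We put $W=\{a\}$.
\end{description}
A vertex of $K$ that is neither in $W$ nor adjacent to $W$ is called \emph{remote}. In each type, the remote vertices are pairwise non-adjacent, and none of them is a cut vertex of $G$.
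\end{condition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85,
 v/.style={circle,draw,inner sep=0pt,minimum size=13pt,font=\scriptsize}]
\begin{scope}
\node[v] (a) at (1,0) {$a$};
\node[v] (p) at (-0.3,0.9) {};
\node[v] (q) at (0.6,1.3) {};
\node[v] (z) at (1.3,2.1) {$z$};
\node[v] (s) at (2,1.3) {};
\draw[dashed] (a)--(p) (a)--(q) (a)--(s);
\draw[very thick] (p)--(q) (q)--(z) (z)--(s);
\node at (1,-0.8) {\small Type I};
\end{scope}
\begin{scope}[xshift=4.5cm]
\node[v] (a) at (0,0) {$a$};
\node[v] (b) at (2,0) {$b$};
\node[v] (x) at (0.3,1.3) {$x$};
\node[v] (y) at (1.7,1.3) {$y$};
\node[v] (z) at (1,2.1) {$z$};
\node[v] (p) at (-0.7,1.3) {};
\node[v] (q) at (-1.2,0.4) {};
\node[v] (s) at (2.8,1) {};
\draw[dashed] (a)--(b);
\draw[very thick] (a)--(x) (a)--(p) (a)--(q) (q)--(p) (p)--(x)
 (x)--(z) (z)--(y) (x)--(y) (y)--(b) (y)--(s) (s)--(b);
\node at (1,-0.8) {\small Type II};
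\end{scope}
\begin{scope}[xshift=9.7cm]
\node[v] (a) at (0,0) {$a$};
\node[v] (b) at (1.7,0) {$b$};
\node[v] (x) at (0.3,1.3) {$x$};
\node[v] (z) at (1.7,1.3) {$z$};
\node[v] (p) at (-0.9,1.1) {};
\draw[dashed] (a)--(b);
\draw (a)--(x) (a)--(p);
\draw[very thick] (p)--(x) (x)--(z) (z)--(b);
\node at (0.6,-0.8) {\small Type III};
\end{scope}
\end{tikzpicture}
\caption{Examples of central blocks. Dashed, thin and thick edges have weights $\sigma<\mu<M$. In each example $z$ is remote.}
\label{figTypes}
\end{figure}

\begin{proposition}
\label{propCentral}
If $\Pt$ has the intersection property, then the Central Block Condition holds.
\end{proposition}

\begin{proof}
Let $K$ be a non-constant central block. It has one of the patterns of Lemma~\ref{lemPatterns}, and its least weight is $\sigma$. Put $W=\{a,b\}$ in pattern (II) and $W=\{a\}$ otherwise, and define remote vertices accordingly.

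\medskip\noindent\textbf{Step 1.} \emph{Every neighbor in $G$ of a remote vertex $z$ is a non-remote vertex of $K$.}

Suppose that a neighbor $u$ of $z$ is remote or lies outside $K$. In both cases no edge joins $\{z,u\}$ to $W$. All edges of $K$ at $z$ have weight $M$, so $w(zu)=M$ if $u\in K$. By the Connectivity Condition, the branch $K^z$ has no minimum edge. If $u\notin K$, then (R) and Proposition~\ref{propPeripheral} give $w(zu)=h(z)\geq M$.

A cycle of $K$ through $z$ and a minimum edge contains two paths $Q_1,Q_2$ from $z$ to $W$ with no common vertex outside $W\cup\{z\}$. Each coalition $Q_t\cup W\cup\{u\}$ is connected and contains a light edge, so it binds $z,u$. Their intersection $W\cup\{z,u\}$ has $\{z,u\}$ as a component, and does not bind $z,u$. This contradiction proves Step~1. In particular, the remote vertices are pairwise non-adjacent and are not cut vertices.

\medskip\noindent\textbf{Step 2.} \emph{In pattern (I), the block is of type I.}

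Suppose that a cycle of $K-a$ has two non-adjacent vertices $x,y$, and let $Q_1,Q_2$ be its arcs between them. By Step~1, each arc contains a neighbor of $a$. So $Q_1\cup\{a\}$ and $Q_2\cup\{a\}$ bind $x,y$. Their intersection $\{a,x,y\}$ induces only minimum edges, a contradiction.

\medskip
From now on $K$ has pattern (II) or (III). Put $K'=K-ab$. If $c$ is a cut vertex of the connected graph $K'$, then $K'-c$ has exactly two components, one containing $a$ and the other $b$, because $K-c$ is connected. The blocks of $K'$ therefore form a chain $K_1,\dots,K_\ell$. There are distinct vertices $q_0=a,q_1,\dots,q_\ell=b$ such that $q_{s-1},q_s\in K_s$, consecutive blocks $K_s,K_{s+1}$ meet in $q_s$, and non-consecutive blocks are disjoint. Since $ab$ is the only minimum edge of $K$, we have the following rule.
\begin{enumerate}
\item[($*$)] If $\{a,b\}\subseteq A\subseteq K$, then $A$ binds $a$ and another vertex $u$ if and only if $A$ contains a path of $K'$ from $a$ to $u$. The same holds with $b$ in place of $a$.
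\end{enumerate}

\noindent\textbf{Step 3.} \emph{Each $q_{s-1}q_s$ is an edge of $K'$. In particular, $\ell\geq2$.}

Otherwise $K_s$ is $2$-connected and contains internally disjoint paths $Q_1,Q_2$ from $q_{s-1}$ to $q_s$. By ($*$), the coalitions $(K\setminus K_s)\cup Q_t$ bind $a,b$, whereas their intersection $(K\setminus K_s)\cup\{q_{s-1},q_s\}$ does not.

\medskip\noindent\textbf{Step 4.} \emph{The vertex $a$ is adjacent to all other vertices of $K_1$, and $b$ is adjacent to all other vertices of $K_\ell$.}

If $u\in K_1-a$ is not adjacent to $a$, take internally disjoint paths $Q_1,Q_2$ from $a$ to $u$ in $K_1$. By ($*$), the coalitions $Q_t\cup\{b\}$ bind $a,u$, whereas $\{a,b,u\}$ does not. The proof for $b$ is the same.

\medskip
Put $X=K_1$ and $x=q_1$. In pattern (II), put $Y=K_\ell$, $y=q_{\ell-1}$ and $L=K_2\cup\dots\cup K_{\ell-1}$, where $L$ is the single vertex $x=y$ if $\ell=2$. In pattern (III), put $y=b$ and $L=K_2\cup\dots\cup K_\ell$.

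\medskip\noindent\textbf{Step 5.} \emph{The graph $L$ is a link from $x$ to $y$.}

By Step~4, the remote vertices are exactly the vertices of $L$ other than $x$ and $y$. Each has at least two neighbors, all in $L$. By Step~1, its neighbors are exactly $x$ and $y$. Suppose that there are two remote vertices $z,z'$. The coalitions $W\cup\{z,z',x\}$ and $W\cup\{z,z',y\}$ are connected and contain a light edge, so they bind $z,z'$. But $z$ and $z'$ are isolated in the intersection $W\cup\{z,z'\}$. Hence there is at most one remote vertex, and $L$ is a link. In pattern (II), this shows that $K$ is of type II.

\medskip\noindent\textbf{Step 6.} \emph{In pattern (III), the graph $X$ is complete, so $K$ is of type III.}

Suppose that $u,u'\in X-a$ are distinct and not adjacent. Then $X$ is $2$-connected. The graph $X-a$ is connected and its edges are active in the coalition $X$, so $X$ binds $u,u'$. The coalition $\{a,b,u,u'\}$ binds them through $a$. The intersection $\{a,u,u'\}$ induces just two edges of equal weight, a contradiction.
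\end{proof}

We can now state the main result.

\begin{theorem}
\label{thMain}
Let $G=(N,E,w)$ be any weighted graph. The following statements about $\Pt$ are equivalent.
\begin{enumerate}[1)]
\item There is inheritance of convexity.
\item There is inheritance of $k$-monotonicity for every $k\geq2$.
\item There is inheritance of $k$-monotonicity for some $k\geq2$.
\item The restricted game of $u_{\{x,y\}}$ is convex for all distinct $x,y\in N$.
\item Every connected component of $G$ with at least one edge satisfies the Star, Connectivity, Peripheral Block and Central Block conditions, with respect to its own least weight.
\item The game $(N,\hat v)$ is convex for every superadditive and $\cF$-convex game $(N,v)$.
\end{enumerate}
\end{theorem}

The implication that remains to be proved is from 5) to 6). It rests on four lemmas, in which $G$ is connected and satisfies the four conditions. We shall use the following consequence of the Star Condition: if $u$ lies in a $2$-connected block, then $h(u)$ is the largest weight of an edge of that block at $u$.

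\begin{lemma}
\label{lemBranch}
Let $x$ be a vertex of a block $K$. Suppose that $K$ is peripheral and $x$ is not its root, or that $K$ is central and $h(x)>\sigma$. Then every edge of $K^x$ has weight at least $h(x)$.
\end{lemma}

\begin{proof}
The branch $K^x$ has no minimum edge. In the first case this follows from the definition of the root. In the second case, the Connectivity Condition would otherwise give two minimum edges at $x$, one in $K$ and one in $K^x$, against the Star Condition.

In a peripheral block with root $r$, every edge has weight at least $h(r)$, and so every vertex $u$ has $h(u)\geq h(r)$. By (R), the lemma follows by induction on the distance of a block of $K^x$ from $x$.
\end{proof}

We extend activity from edges to vertices. The \emph{level} of an edge is its weight, and the level of a vertex $u$ is $h(u)$. An edge or a vertex, regarded as a set $S$ of players, is \emph{active} in $A$ if $S\subseteq A$ and the component of $G_A$ containing $S$ has an edge lighter than the level of $S$.

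\begin{lemma}
\label{lemLeast}
Let $S$ be an edge or a non-remote vertex, of level greater than $\sigma$. There is a coalition $H(S)$ such that $S$ is active in $A$ if and only if $H(S)\subseteq A$. If $S$ is an edge of a peripheral block, then $H(S)$ contains the root. If $S$ is an edge of a block of type II, then $H(S)$ contains $a$ and $b$.
\end{lemma}

\begin{proof}
\textbf{Case 1.} \emph{$S$ lies in a constant central block $K$.} Then $S$ is a vertex $u$ with $h(u)>\sigma$, so $K$ is a single edge $uu'$. By Lemma~\ref{lemBranch}, no edge of $K^u$ is lighter than $h(u)$. Hence $H(S)=\{u,u'\}$.

\medskip\noindent\textbf{Case 2.} \emph{$S$ lies in a non-constant central block $K$.} All vertices of $K$ have level $M$, except that $a$ has level $\sigma$ in type I and level $\mu$ in type III. Apply Lemma~\ref{lemBranch}. In type II, the only edge of $G$ lighter than $M$ is $ab$. In types I and III, every such edge is incident to $a$ or lies in $K^a$. In all types, a connected coalition that meets $K$ and has an edge lighter than $M$ therefore contains $W$.

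If $S$ has level $M$, it contains a non-remote vertex, so $S\cup W$ is connected and contains a light edge. Hence $H(S)=S\cup W$. Otherwise $K$ is of type III, and $S$ has level $\mu$ and contains $a$. By Lemma~\ref{lemBranch}, the only edge of $G$ lighter than $\mu$ is $ab$. Hence $H(S)=S\cup\{b\}$.

\medskip\noindent\textbf{Case 3.} \emph{$S$ is an edge or a non-root vertex of a peripheral block $K$ with root $r$.} A shortest path to a minimum edge shows that any vertex outside the central blocks is a non-root vertex of a peripheral block whose root is closer to the minimum edges. So the three cases are exhaustive, and we may use induction on the distance from $r$ to the minimum edges. The root has level greater than $\sigma$, and it is not remote since it is a cut vertex. Thus $H(\{r\})$ exists, by Cases 1 and 2 or by induction.

All vertices of $K-r$ have the same level $t$, namely the largest weight in $K$ if $K$ is $2$-connected, and all edges of $K-r$ have weight $t$. By Lemma~\ref{lemBranch}, the component of $G-r$ containing $K-r$ has no edge lighter than $t$. The level of $S$ lies between $h(r)$ and $t$, so every coalition in which $S$ is active contains $r$. As $r$ is joined to all other vertices of $K$ by edges of weight $h(r)$, we obtain
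\[
H(S)=
\begin{cases}
S\cup\{r\}&\text{if the level of $S$ exceeds $h(r)$,}\\
S\cup H(\{r\})&\text{if the level of $S$ equals $h(r)$.}
\end{cases}
\]
The last two assertions of the lemma can be read from these formulas.
\end{proof}

The \emph{skeleton} $G^*$ is the spanning subgraph of $G$ obtained by deleting
\begin{itemize}
\item all minimum edges,
\item the edges of $K-r$, for each constant peripheral block $K$ with root $r$,
\item the edges of $X-a$ and of $Y-b$, for each block of type II.
\end{itemize}

\begin{lemma}
\label{lemSkeleton}
The skeleton is cycle-complete, and for every coalition $A$:
\begin{enumerate}
\item the parts of $\Pt(A)$ are the components of the graph on $A$ formed by the edges of $G^*$ that are active in $A$;
\item in each block $Q$ of $G^*$, the edges active in $A$, if there are any, form a complete graph.
\end{enumerate}
\end{lemma}

\begin{proof}
Every cycle lies in a block of $G$, so we look at the edges that remain of each block. Nothing remains of a constant central block. A peripheral block leaves a star or a complete graph. Type I leaves $K-a$. Type II leaves a link with a star attached at each end, and type III leaves a link with a complete graph attached at one end. All these graphs are cycle-complete. The same list shows that each block $Q$ of $G^*$ is constant, or has exactly two weights, the lighter edges being all its edges at one vertex $c$.

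\textbf{1.} Minimum edges are never active. Suppose that another deleted edge $uu'$ is active in $A$. Let $d$ be $r$, $a$ or $b$, according as $uu'$ was deleted from $K-r$, $X-a$ or $Y-b$. By Lemma~\ref{lemLeast}, $d\in A$. The edges $du$ and $du'$ belong to $G^*$, have the same weight as $uu'$, and lie in the same component of $G_A$. So they are active and can replace $uu'$.

\textbf{2.} Suppose that $|A\cap Q|\geq2$. As $Q$ is complete, $A\cap Q$ lies in one component of $G_A$. The active edges of $Q$ are the edges inside $A\cap Q$ whose weight exceeds the least weight of that component. They are therefore none of the edges inside $A\cap Q$, all of them, or all those avoiding $c$.
\end{proof}

The last part of the next proof is the classical argument showing that subtrees of a tree have a chordal intersection graph \citep{Gavril1974}.

\begin{lemma}
\label{lemSubtrees}
The correspondence $\Pt$ has the intersection property, and $\Gamma(A,B)$ is a forest for all coalitions $A,B$.
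\end{lemma}

\begin{proof}
Let $\cT$ be the forest whose nodes are the players and the blocks of $G^*$, each player being joined to the blocks containing it. For a coalition $A$, let $\cT_A$ be the spanning subforest in which $u$ is joined to $Q$ if $u$ is an end of an edge of $Q$ active in $A$. By Lemma~\ref{lemSkeleton}, two players $u,u'$ are both joined to $Q$ in $\cT_A$ exactly when $uu'$ is an active edge of $Q$. Consequently each part $F$ of $\Pt(A)$ is the set of players of a component $\cT_A(F)$ of $\cT_A$.

Two players in different trees of $\cT$ are never bound. Otherwise let
\[
x=u_0,\ Q_1,\ u_1,\ \dots,\ Q_s,\ u_s=y
\]
be the unique path between them in $\cT$. A coalition binds $x,y$ if and only if all the edges $u_{t-1}u_t$ are active in it. By Lemma~\ref{lemLeast}, this means that it contains $\bigcup_tH(u_{t-1}u_t)$. The intersection property follows.

Now root each tree of $\cT$. The \emph{top} of a subtree is its node nearest to the root. Suppose that $\Gamma(A,B)$ has a cycle, and choose on it a part $F$ whose subtree has the deepest top, say $F\in\Pt(A)$. Let $F',F''\in\Pt(B)$ be its two neighbors on the cycle. The subtree $\cT_B(F')$ meets $\cT_A(F)$ and its top is no deeper, so it contains the top of $\cT_A(F)$. The same holds for $\cT_B(F'')$. This is impossible, as these are distinct components of $\cT_B$.
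\end{proof}

\begin{proof}[Proof of Theorem~\ref{thMain}]
Statement 1) implies 2) by Theorem~\ref{thAllOrders}, and 2) implies 3). Statement 3) implies 4), because unanimity games are $k$-monotone and $k$-monotone games are convex. If 4) holds, Lemma~\ref{lemPairs} gives the intersection property. Propositions~\ref{propStar}, \ref{propPeripheral} and~\ref{propCentral}, applied to each component, then give 5).

Assume 5). The conclusions of Lemma~\ref{lemSubtrees} hold in each component of $G$, trivially so for an isolated vertex, and hence they hold in $G$. The parts given by $\Pt$ are connected, so Lemma~\ref{lemForest} yields 6). Finally, 6) implies 1), since convex games are superadditive and $\cF$-convex.
\end{proof}

\section{Complexity of inheritance of convexity}
\label{secComplexity}

Graphs are given by adjacency lists, and comparing two weights counts as one operation. A \emph{certificate} consists of two players $x,y$ and two coalitions $A,B$ that bind $x,y$ while $A\cap B$ does not. For the convex game $v=u_{\{x,y\}}$, it gives $\Delta\hat v(A,B)=-1$.

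\begin{theorem}
\label{thLinear}
Given a weighted graph $G=(N,E,w)$, one can decide in $O(n+|E|)$ time whether the statements of Theorem~\ref{thMain} hold, and find a certificate if they do not.
\end{theorem}

\begin{proof}
We treat each component separately and stop at the first test that fails.

Compute $\sigma$ and $h$, and test the Star and Connectivity conditions. Compute the blocks and cut vertices in linear time \citep{HopcroftTarjan1973}, and give each block its own adjacency lists. Run a graph search from an end of a minimum edge. The root of a peripheral block is the first of its vertices to be reached. Then perform the following tests in order.
\begin{enumerate}[(a)]
\item For each non-constant block, check that the light edges have a common vertex. Given the Star Condition, the block then has one of the patterns of Lemma~\ref{lemPatterns}.
\item For each peripheral block, check that the edges at the root $r$ have weight $h(r)$, that no edge is lighter, and that $r$ is adjacent to all other vertices. If the block is non-constant, check that it is complete.
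\item For each non-constant central block $K$, check the assertions of Steps 1 to 6 in the proof of Proposition~\ref{propCentral}. For Step~1, mark the remote vertices, and check that none is a cut vertex and no two are adjacent. For Step~2, compute the blocks of $K-a$ and check that they are complete. For Steps 3 to 6, compute the blocks of $K-ab$, scan their edges, and count the remote vertices.
\end{enumerate}
Completeness is tested by counting edges. The work on a block is thus linear in its number of edges, and the total is $O(n+|E|)$. If all tests succeed, the four conditions hold.

Suppose that a test fails. The proof of the corresponding assertion in Section~\ref{secMain} uses the assertions already tested, and ends either with a certificate or with an explicit path having a peak. A peak gives a certificate as in Proposition~\ref{propStar}. Each of these constructions needs only a bounded number of the following objects, which can be found in linear time.
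\begin{itemize}
\item A shortest path between two sets of vertices.
\item Two internally disjoint paths between given vertices of a $2$-connected graph. Two augmenting-path searches with unit vertex capacities find them. After subdividing two given edges, this also finds a cycle through both.
\item Two non-adjacent vertices of a non-complete graph. Take a vertex of least degree and mark its neighbors.
\item Two disjoint light edges or a triangle of light edges, when (a) fails. Take a light edge $uu'$, a light edge avoiding $u$, and a light edge avoiding $u'$. Either two of them are disjoint or they form a triangle.
\end{itemize}
Only one certificate is built, so the total time remains linear.
\end{proof}

For other correspondences no such structure is available, but a polynomial test still exists under monotonicity. It reduces the abstract characterization of \cite{Skoda2017} to quadratically many coalitions. The test game in the proof is taken from that paper.

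\begin{theorem}
\label{thOracle}
Let $\cP$ be a correspondence that is known to be monotone and is given by an oracle returning $\cP(A)$. Inheritance of convexity can be decided with at most $\binom n2+n+1$ calls and $O(n^3)$ further operations. For $n\geq4$, every deterministic algorithm needs at least $\binom n2$ calls in the worst case.
\end{theorem}

\begin{proof}
For each pair $x,y$ bound by $N$, let $H_{xy}$ be the set of players $i$ such that $N-i$ does not bind $x,y$. We claim that there is inheritance of convexity if and only if
\begin{enumerate}[(i)]
\item $H_{xy}$ binds $x,y$ for each such pair, and
\item $\Gamma(N-i,N-j)$ is a forest for all $i\neq j$.
\end{enumerate}
These tests use only the values of $\cP$ at $N$, at the sets $N-i$ and at the sets $H_{xy}$. Each graph in (ii) has $O(n)$ nodes and edges, and can be built by bucket sorting and tested in $O(n)$ time. So the claim gives the upper bounds.

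By monotonicity, every coalition binding $x,y$ contains $H_{xy}$. On the other hand, $H_{xy}$ is the intersection of $N$ and of the sets $N-i$ that bind $x,y$. Hence (i) is equivalent to the intersection property. By Lemma~\ref{lemPairs} it is necessary, and we assume it from now on.

Suppose that (ii) holds, and let $i,j$ be distinct players in a coalition $T$. By Lemma~\ref{lemPairs}, the parts of $\cP(T-i)$ and $\cP(T-j)$ are the nonempty intersections of parts of $\cP(T)$ with parts of $\cP(N-i)$ and $\cP(N-j)$, respectively. A cycle of $\Gamma(T-i,T-j)$ would stay inside one part of $\cP(T)$, and would therefore give a cycle of $\Gamma(N-i,N-j)$. So Lemma~\ref{lemForest} applies, and $D_{\overline v}(\{i,j\},T)=\Delta\overline v(T-i,T-j)\geq0$ for every convex $v$. Thus $\overline v$ is convex.

Suppose instead that $\Gamma(N-i,N-j)$ has a cycle of length $2s$. Form a set $S$ of $2s$ players by choosing one in the intersection of each two consecutive parts. Every part on the cycle contains exactly two players of $S$. By monotonicity, $S$ lies in one part of $\cP(N)$, and no two of its players are bound by $N\setminus\{i,j\}$. For the convex game $v(A)=\max(|A\cap S|-1,0)$ we get
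\[
\Delta\overline v(N-i,N-j)=(2s-1)+0-s-s<0.
\]
This proves the claim.

For the lower bound, consider the correspondence that leaves every nonempty coalition undivided. It preserves convexity. Splitting a single two-player coalition $\{x,y\}$ into singletons keeps it monotone, but destroys the intersection property when $n\geq4$. An algorithm must therefore query all two-player coalitions before accepting.
\end{proof}

\section{Conclusion}
\label{secConclusion}

Theorem~\ref{thMain} describes the graphs with inheritance of convexity for $\Pt$ in terms of their blocks, and shows that the same graphs govern inheritance of $k$-monotonicity for every $k\geq2$. It also locates the unbounded number of weights observed by \cite{Skoda2020b}. A block carries at most three weights, and further weights appear only by passing through cut vertices away from the minimum edges. Theorem~\ref{thLinear} answers the complexity question of that paper with a linear bound.

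Proposition~\ref{propStar} and Lemma~\ref{lemPatterns} use only connected coalitions with a connected intersection, so their conclusions also hold under inheritance of $\cF$-convexity. We leave open whether a similar analysis of blocks reduces the $O(n^6)$ bound of \cite{Skoda2020a} for that property to a linear one.

\end{document}
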